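# Learning Concepts at the Parametric Rate: Guarantees and Computational Limits for Alignment under Unknown Transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concept-based models can be built by learning a representation from unlabelled data and aligning it with a few concept labels. Causal representation learning typically identifies each variable only up to an unknown monotone transformation, which cannot be estimated faster than $n^{-1/3}$. We show that the alignment can be learned without estimating this transformation. For any family of candidate scores, a tuning-free estimator finds a score whose $L^1$ distance to the concept, after the best monotone rescaling, is at most three times the best in the family plus a parametric term. The representation may have any distribution and the labels may be binary. The factor three cannot be lowered at any polynomial rate. For disentangled representations the estimator runs in polynomial time and has optimal label complexity up to constants. For linearly mixed representations it attains the rate $\sqrt{d\log n/n}$ for every bounded monotone link. In that setting we prove that, under a standard lattice assumption, no polynomial-time method attains $\mathrm{poly}(d)\,n^{-1/3-\gamma}$ for any $\gamma>0$.

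## 1 Introduction

Concept bottleneck models (Koh et al., 2020) predict through variables that people can read. This helps only if each variable means what its name says. When concepts are correlated in the training data, a model can predict one of them well while tracking another, and the labels needed to expose the mistake are expensive.

Fokkema, van Erven and Magliacane (2025) separate the problem into two stages. Causal representation learning (CRL) first recovers the latent variables up to a permutation and element-wise transformations. A few labels then align these variables with the concepts. Their finite-sample guarantee requires the transformations to lie in a known $p$-dimensional feature space, with correlations below $1/(14p)$ between the features of different variables. Their nonparametric guarantee is asymptotic. They leave open the cases of strong dependence, binary concepts and imperfect disentanglement.

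CRL itself promises only that each transformation is a diffeomorphism of the line. Such a map is monotone, but it can be arbitrarily steep or flat. The minimax rate for estimating it is $n^{-1/3}$ (see Guntuboyina and Sen, 2018). One would expect this error to limit how well two strongly dependent variables can be told apart.

We show that it does not. Given two rankings of a sample, there is one linear contrast that computes the exact $\ell_1$ distance from *every* vector that is monotone in the first ranking to the vectors that are monotone in the second (Lemma 4.1). The contrast needs no labels. It yields an oracle inequality with factor three and a parametric remainder (Thm. 4.2), and that factor is optimal (Thm. 4.3). For the CRL setting we obtain the label complexity up to constants under arbitrary dependence (Thm. 4.4).

We then ask what is lost when the representation is identified only up to a linear map. A concept then follows a monotone single-index model. We prove a nearly root-$n$ rate for every bounded link and every covariate distribution (Thm. 5.1). We also prove that polynomial-time methods cannot pass the exponent $1/3$, assuming the subexponential hardness of Learning with Errors (Thm. 5.2). Disentanglement therefore has a computational benefit. With it, error $\varepsilon$ is reached efficiently from order $\varepsilon^{-2}$ labels. Without it, efficient methods cannot improve the exponent in $\varepsilon^{-3}$.

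## 2 Related Work

The alignment problem is that of Fokkema et al. (2025), who build on Marconato et al. (2023). Rajendran et al. (2024) identify concepts up to linear maps, which motivates Section 5. Lee et al. (2026) give finite-sample guarantees for the representation stage, which we take as given.

In the monotone single-index model, least squares converges at rate $n^{-1/3}$ (Balabdaoui, Durot and Jankowski, 2019). Dai et al. (2021) attain this rate, up to logarithms, in polynomial time for sparse indices and Lipschitz links, under an identifiability condition. Their simulations suggest that it is tight for their algorithm when the link is not smooth. Root-$n$ rates are known under smoothness conditions on the link or the covariate distribution (Cavanagh and Sherman, 1998; Balabdaoui, Groeneboom and Hendrickx, 2019), and for Gaussian covariates (Plan and Vershynin, 2016). We know of no earlier nearly root-$n$ guarantee that is uniform over links and distributions. Nor do we know of an earlier computational lower bound on the exponent of $n$ in this well-specified model.

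The closest technique is that of Hore et al. (2025), who test conditional independence under isotonicity by comparing matched pairs. When the matching is chosen using the regression function or a good estimate of it, their power is governed by the distance to the isotonic cone. To our knowledge, building such a test from median isotonic residuals is their idea. Duality for the $L^1$ distance to monotonicity also appears in property testing (Berman et al., 2014). We add the observation that one contrast, computed from ranks, is exactly optimal for all monotone transformations at once.

Our selection rule follows the minimum distance method of Yatracos (1985); see Devroye and Lugosi (2001). Bousquet et al. (2019) prove that its factor three is optimal for selecting densities. Two of our lower bounds use moment matching, in the tradition of Lepski et al. (1999).

## 3 Framework and Main Definitions

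Let $M=(M_1,\dots,M_d)$ be the output of a fixed encoder. Its distribution is arbitrary. We first consider a single concept label $C$ and write $\theta(M)=\mathbb E[C\mid M]$. We observe $n$ independent copies $(M^{(\ell)},C^{(\ell)})$, and collect the labels and their conditional means in $\mathbf C,\boldsymbol\theta\in\mathbb R^n$.

**Assumption 3.1.** For all $\lambda\in\mathbb R$, $\ \mathbb E[e^{\lambda(C-\theta(M))}\mid M]\le e^{\lambda^2\sigma^2/2}$.

This covers Gaussian noise. It also covers all binary labels, with $\sigma=1/2$.

**Definition 3.2.** A *score* is a measurable function $s:\mathbb R^d\to\mathbb R$. Its *misalignment* with the concept is
$$\mathcal E(s)=\inf_{g\text{ nondecreasing}}\mathbb E\,\big|\theta(M)-g(s(M))\big| .$$

Misalignment is unchanged by strictly increasing transformations of $s$, so it respects the ambiguity left by CRL. For a noiseless binary concept it is the error of the best threshold on $s$. With several concepts we write $\mathcal E_i$ for concept $C_i$.

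A *ranking* is a permutation $r$ of $\{1,\dots,n\}$, viewed as a vector in $\mathbb R^n$. Define
$$K_r=\{v\in\mathbb R^n: r_a<r_b\Rightarrow v_a\le v_b\},\qquad \operatorname{dist}(v,r)=\min_{u\in K_r}\|v-u\|_1 .$$
To break ties, attach an independent uniform variable $\zeta_\ell\in[0,1]$ to each sample. A score $s$ induces the ranking $r_s$ that orders the pairs $(s(M^{(\ell)}),\zeta_\ell)$ lexicographically. Its in-sample misalignment is $\mathcal E_n(s)=\operatorname{dist}(\boldsymbol\theta,r_s)/n$.

We choose a score from a family $\mathcal S$, and let $\Lambda_n$ be the largest number of rankings that $\mathcal S$ induces on $n$ points. Suprema over $\mathcal S$ are assumed measurable. The CRL setting corresponds to $\mathcal S=\{\pm M_1,\dots,\pm M_d\}$, for which $\Lambda_n\le 2d$, together with the following assumption.

**Assumption 3.3.** There are a permutation $\pi$ and monotone functions $T_i:\mathbb R\to[0,V]$ with $\mathbb E[C_i\mid M]=T_i(M_{\pi(i)})$ for $i=1,\dots,d$. Moreover, $\mathcal E_i(\pm M_j)\ge\Delta$ for all $j\ne\pi(i)$.

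The gap $\Delta>0$ may be arbitrarily small. It measures how closely a wrong variable can imitate a concept. We use Assumption 3.3 only in Theorem 4.4.

## 4 Alignment Learning with Rank Contrasts

This section describes the estimator and its guarantees. Proofs are in App. A.

**Method.** Take two rankings $r,r'$. Compute a median isotonic regression of the first on the second,
$$u\in\operatorname*{argmin}_{v\in K_{r'}}\|r-v\|_1 .$$
Set $w_\ell=\operatorname{sign}(r_\ell-u_\ell)$ wherever $r_\ell\ne u_\ell$. Each level set of $u$ contains at most one index with $r_\ell=u_\ell$. At that index, choose $w_\ell$ so that $w$ sums to zero over the level set. We call $w=w(r,r')$ the *rank contrast*.

**Lemma 4.1.** The rank contrast lies in $\{-1,0,1\}^n$ and satisfies
$$\langle w(r,r'),v\rangle\le \operatorname{dist}(v,r')\qquad\text{for all }v\in\mathbb R^n,$$
with equality for all $v\in K_r$.

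If $r'$ exchanges two neighbours of $r$, the contrast compares only those two labels. If $r'$ reverses $r$, it compares the top half with the bottom half. In general, when the concept is monotone in $r$, the statistic $\langle w(r,r'),\mathbf C\rangle$ is unbiased for $\operatorname{dist}(\boldsymbol\theta,r')$, whatever the transformation. We select the ranking against which there is the least evidence.

> **Algorithm 1: Selecting a score with rank contrasts**
>
> 1. Form $\mathcal R=\{r_s:s\in\mathcal S\}$.
> 2. For all $r,r'\in\mathcal R$, compute $S(r,r')=\frac1n\langle w(r,r'),\mathbf C\rangle$.
> 3. Choose $\hat r\in\operatorname{argmin}_{r'\in\mathcal R}\max_{r\in\mathcal R}S(r,r')$.
> 4. Return any $\hat s\in\mathcal S$ that induces $\hat r$.

**Theoretical Analysis.** The main guarantee does not require any score to be correct.

**Theorem 4.2.** Let Assumption 3.1 hold and let $\delta\in(0,1)$.

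(i) Conditionally on the $M^{(\ell)}$ and $\zeta_\ell$, with probability at least $1-\delta$,
$$\mathcal E_n(\hat s)\le 3\min_{s\in\mathcal S}\mathcal E_n(s)+\sigma\sqrt{\frac{8\log(2\Lambda_n/\delta)}{n}} .$$

(ii) If $0\le\theta\le V$, then with probability at least $1-\delta$,
$$\mathcal E(\hat s)\le 3\inf_{s\in\mathcal S}\mathcal E(s)+c_0(\sigma+V)\sqrt{\frac{\log(2\Lambda_n/\delta)}{n}},$$
where $c_0$ is a universal constant.

Part (ii) covers imperfect disentanglement. Suppose that each concept has misalignment at most $\varepsilon$ with its own variable and at least $3\varepsilon+\Delta$ with every other one. Then order $(\sigma+V)^2\Delta^{-2}\log(d/\delta)$ samples recover the alignment. With a smaller factor than three, no polynomial rate is possible, even for two variables.

**Theorem 4.3.** Let $\mathcal S=\{\pm M_1,\pm M_2\}$, and fix $1\le c<3$ and $\gamma>0$. For all large $n$ and every estimator $\tilde s$ with values in $\mathcal S$, there are a distribution of $M$ and a function $\theta:\mathbb R^2\to[0,1]$ such that, under $\mathcal N(0,1)$ noise,
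$$\mathbb P\Big(\mathcal E(\tilde s)>c\min_{s\in\mathcal S}\mathcal E(s)+n^{-\gamma}\Big)\ge\frac13 .$$

For the CRL setting, run Algorithm 1 for each concept and let $\hat\pi(i)$ be the index of the variable selected for $C_i$.

**Theorem 4.4.** Let $d\ge2$, $\sigma>0$, $0<\Delta\le V/4$ and $0<\delta\le1/2$.

(i) If Assumption 3.3 holds and each concept satisfies Assumption 3.1, then $\hat\pi=\pi$ with probability at least $1-\delta$ whenever
$$n\ge\Big(\frac{512\,\sigma^2}{\Delta^2}+\frac{8V}{\Delta}\Big)\log\frac{8d^2}{\delta}.$$

(ii) Every estimator with this success probability on all such instances needs
$$n\ge\frac1{16}\Big(\frac{\sigma^2}{\Delta^2}+\frac V\Delta\Big)\log\frac d{24\delta}.$$
This holds even if the noise is Gaussian and the estimator knows all $T_i$ and the distribution of $M$.

For $\delta\le1/50$, the label complexity is therefore of exact order $(\sigma^2/\Delta^2+V/\Delta)\log(d/\delta)$. No feature dimension or smoothness parameter appears. The next result translates the gap into a correlation.

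**Proposition 4.5.** Let $(Z,Z')$ be standard bivariate normal with correlation $\rho$, and let $T$ be bounded and monotone. Put $\Gamma=\mathbb E|T(Z)-T(\tilde Z)|$, where $\tilde Z$ is an independent copy of $Z$. Then for every measurable $g$,
$$\mathbb E|T(Z)-g(Z')|\ge\tfrac12\,\Gamma\sqrt{1-\rho^2}.$$

Under a Gaussian copula with correlations at most $\rho$ in absolute value, dependence thus inflates the bound on the number of labels by at most $1/(1-\rho^2)$. This includes the value $\rho=0.99$ used in the experiments of Fokkema et al. (2025).

The lower bound in Theorem 4.4 uses a worst-case distribution. Lemma 4.1 also gives a sharp statement for each individual design, because it makes the separation constraints linear.

**Proposition 4.6.** Fix $\Delta>0$ and a set $\mathcal R$ of at least two rankings, and let $\mathbf C\sim\mathcal N(\boldsymbol\theta,\sigma^2I)$. The sets
$$\Theta_r=\{v\in K_r:\operatorname{dist}(v,r')\ge n\Delta\ \text{ for all } r'\in\mathcal R\setminus\{r\}\}$$
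are disjoint nonempty polyhedra. Let $D$ be the smallest Euclidean distance between two of them. The minimax error probability for finding the $r$ with $\boldsymbol\theta\in\Theta_r$ lies between $\Phi(-D/2\sigma)$ and $(|\mathcal R|-1)\Phi(-D/2\sigma)$, where $\Phi$ is the normal distribution function.

With two candidates, the nonparametric problem is exactly as hard as its hardest pair of known transformations.

**Implementation.** A contrast takes $O(n\log n)$ time (Ahuja and Orlin, 2001), and all concepts share the same contrasts. Computing $\hat\pi$ takes $O(d^2n\log n+d^3n)$ time. It requires no knowledge of $\sigma$, $V$ or $\Delta$.

## 5 Alignment Learning for Linearly Mixed Representations

Suppose now that the latent variables are identified only up to a linear map. A concept then has the form $\theta(M)=T(\beta^\top M)$ with $T$ nondecreasing. Proofs are in App. B.

**Method.** Apply Algorithm 1 to the scores $\beta^\top M$ for which $\beta$ has at most $k$ nonzero entries. Small $k$ describes mixing within small blocks, and $k=d$ describes arbitrary linear mixing.

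**Theoretical Analysis.** The parametric rate survives up to a logarithm.

**Theorem 5.1.** Let Assumption 3.1 hold and let $0\le\theta\le V$. For every distribution of $M$, with probability at least $1-\delta$,
$$\mathcal E(\hat s)\le3\inf_{\|\beta\|_0\le k}\mathcal E(\beta^\top M)+c_0(\sigma+V)\sqrt{\frac{\log\binom dk+2k\log n+\log(2/\delta)}{n}} .$$

The infimum is zero in the monotone single-index model with a $k$-sparse index, even if the link is discontinuous.

The theorem also controls the index. Suppose that the distribution of $M$ has a nondegenerate Gaussian component of weight $q$, as in the random design of Dai et al. (2021). Let $\Gamma$ be as in Proposition 4.5, computed under that component, and suppose $\Gamma>0$. In the inner product given by that component's covariance, the sine of the angle between $\hat\beta$ and $\beta$ is at most $2\mathcal E(\hat s)/(q\Gamma)$. So the cube-root rate is not a statistical limit there.

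**Computation.** Enumerating the rankings takes $(dn)^{O(k)}$ time. For $k=d$, we show that no polynomial-time method can match Theorem 5.1.

In the problem of *learning halfspaces with Massart noise $\eta<1/2$*, a point $z\in\mathbb R^m$ has an arbitrary distribution and $f:\mathbb R^m\to\{\pm1\}$ is an unknown halfspace. The label $y$ is $f(z)$, flipped with an unknown probability $\eta(z)\le\eta$. Write $\mathrm{OPT}=\mathbb P(y\ne f(z))$.

We use the following consequence of the main theorem of Diakonikolas et al. (2022). *If Learning with Errors is subexponentially hard, there are constants $\eta\in(0,1/2)$ and $\varepsilon_0>0$ such that no polynomial-time algorithm learns to error $\mathrm{OPT}+\varepsilon_0$, whatever the form of its hypothesis.* As usual, we count operations on real numbers and Gaussian draws at unit cost.

**Theorem 5.2.** Let $A,\gamma>0$. Suppose that a randomized algorithm runs in time $\mathrm{poly}(n,d)$ and outputs a score $\tilde s$, not necessarily linear, that can be evaluated in time $\mathrm{poly}(n,d)$. Suppose that
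$$\mathbb E\,\mathcal E(\tilde s)\le A\,d^A\,n^{-1/3-\gamma}$$
whenever $C=T(\beta^\top M)+\mathcal N(0,1)$, for every distribution of $M$, every $\beta$ and every nondecreasing $T:\mathbb R\to[0,1]$.

Then, for every fixed $\eta<1/2$, halfspaces with Massart noise $\eta$ can be learned to error $\mathrm{OPT}+\varepsilon$ in time $\mathrm{poly}(m,1/\varepsilon)$. In particular, no such algorithm exists if Learning with Errors is subexponentially hard.

The reduction gives each of $N$ Massart examples its own short interval of the index $\beta^\top M$. The link rises by order $1/N$ on each interval, by an amount that is free to vary. This freedom absorbs the unknown noise rates. The difficulty is that one Massart label must be turned into $n/N$ independent concept labels. Moment matching achieves this as long as $n/N$ is polynomially smaller than $N^2$, which gives the exponent $1/3$.

## 6 Conclusions and Discussion

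Deciding which score carries a concept is statistically easier than estimating the map between them. Rank contrasts solve the first problem at the parametric rate, under any dependence and with the optimal factor for misspecification. They are efficient for disentangled representations. For linearly mixed representations, nearly the same rate is statistically possible but computationally out of reach under a standard assumption.

There are several limitations. Our guarantees concern the $L^1$ loss. If numerical concept values are needed, the transformation must still be fitted afterwards at the nonparametric rate. Non-monotone features and general functions of a block, which the model of Fokkema et al. (2025) allows, enter only through the approximation term. We do not know whether the factor $\log n$ in Theorem 5.1 is necessary. Theorem 5.2 is a worst-case lower bound, which does not exclude faster efficient rates for regular distributions, and we do not prove a matching upper bound. We have not run experiments.

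## A Proofs for Alignment Learning with Rank Contrasts

### A.1 Proof of Lemma 4.1

By the subgradient optimality condition for $u$, there is $w\in[-1,1]^n$ such that $w_\ell=\operatorname{sign}(r_\ell-u_\ell)$ wherever $r_\ell\ne u_\ell$, and
$$\langle w,v-u\rangle\le0\qquad\text{for all }v\in K_{r'}.\tag{1}$$
If $B$ is a level set of $u$, then $u\pm t\mathbf 1_B\in K_{r'}$ for small $t>0$. By (1), $w$ sums to zero over $B$. Thus $w$ is the vector defined in Section 4, and its entries are integers in $[-1,1]$.

For $v'\in K_{r'}$ we have $u+v'\in K_{r'}$, so (1) gives $\langle w,v'\rangle\le0$. Hence, for any $v\in\mathbb R^n$,
$$\langle w,v\rangle\le\langle w,v-v'\rangle\le\|v-v'\|_1 .$$
Minimizing over $v'$ proves the inequality.

Now let $v\in K_r$. Write $v=\varphi(r)$, with a nondecreasing $\varphi:\mathbb R\to\mathbb R$ applied entrywise. Then $\varphi(u)\in K_{r'}$. It is constant on the level sets of $u$, so $\langle w,\varphi(u)\rangle=0$. Each nonzero difference $\varphi(r_\ell)-\varphi(u_\ell)$ has sign $w_\ell$. Therefore
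$$\langle w,v\rangle=\langle w,\varphi(r)-\varphi(u)\rangle=\|v-\varphi(u)\|_1\ge\operatorname{dist}(v,r').\qquad\blacksquare$$

### A.2 Proof of Theorem 4.2

**Part (i).** Put $a_r=\operatorname{dist}(\boldsymbol\theta,r)/n$. Fix $r,r'$, write $w=w(r,r')$, and let $v\in K_r$ be closest to $\boldsymbol\theta$ in $\ell_1$. By Lemma 4.1 and the triangle inequality,
$$\langle w,\boldsymbol\theta\rangle\ge\langle w,v\rangle-na_r=\operatorname{dist}(v,r')-na_r\ge na_{r'}-2na_r .$$
Together with the inequality in Lemma 4.1, this gives
$$a_{r'}-2a_r\le\tfrac1n\langle w(r,r'),\boldsymbol\theta\rangle\le a_{r'} .\tag{2}$$

Let $r^*$ minimize $a_r$ over $\mathcal R$, and put $\tau=\sigma\sqrt{2\log(2\Lambda_n/\delta)/n}$. The contrasts do not depend on the labels, and $\|w\|_2^2\le n$. So a given $S(r,r')$ deviates from its mean by more than $\tau$ in a given direction with probability at most $\delta/(2\Lambda_n)$. By (2) and a union bound, with probability at least $1-\delta$,
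$$S(r,r^*)\le a_{r^*}+\tau\quad\text{and}\quad S(r^*,r)\ge a_r-2a_{r^*}-\tau\qquad\text{for all }r\in\mathcal R.$$
On this event,
$$a_{\hat r}-2a_{r^*}-\tau\le\max_rS(r,\hat r)\le\max_rS(r,r^*)\le a_{r^*}+\tau ,$$
which is the claim.

**Part (ii).** Let $\mathcal G$ be the set of lexicographically nondecreasing functions $G:\mathbb R\times[0,1]\to[0,V]$, and put $L_{s,G}=|\theta(M)-G(s(M),\zeta)|$. Write $P$ and $P_n$ for population and sample averages. Then
$$\mathcal E_n(s)=\inf_{G\in\mathcal G}P_nL_{s,G},\qquad \mathcal E(s)=\inf_{G\in\mathcal G}PL_{s,G}.\tag{3}$$
Indeed, clipping to $[0,V]$ never increases the loss, and a clipped vector in $K_{r_s}$ extends to a step function in $\mathcal G$. For the second identity, $G$ may ignore $\zeta$. Conversely, $G(\cdot,\zeta)$ is nondecreasing for each $\zeta$, and $\zeta$ is independent of $M$.

By (3), $|\mathcal E_n(s)-\mathcal E(s)|\le Z:=\sup_{s,G}|(P_n-P)L_{s,G}|$ for all $s$. We bound $Z$ using
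$$|x-y|=\int_0^V\big|\mathbf 1\{x>t\}-\mathbf 1\{y>t\}\big|\,dt,\qquad x,y\in[0,V].\tag{4}$$
Let $A_t=\{\ell:\theta_\ell>t\}$. On the sample, $\{G>t\}$ is the set $U_{r,j}$ of the top $j$ points of $r=r_s$, for some $j$. Symmetrization with independent random signs $\chi_\ell$ gives
$$\mathbb EZ\le\frac2n\int_0^V\mathbb E\max_{r,j}\Big|\sum_{\ell\in A_t\triangle U_{r,j}}\chi_\ell\Big|\,dt .$$
The inner sum equals $\sum_{\ell\in A_t}\chi_\ell+\sum_{\ell\in U_{r,j}}\chi'_\ell$, where the $\chi'_\ell=(1-2\cdot\mathbf 1_{A_t}(\ell))\chi_\ell$ are again independent signs.

The first term has expected absolute value at most $\sqrt n$. For fixed $r$, the second is a simple random walk in $j$. By Hoeffding's maximal inequality and a union bound, its largest absolute value over $r$ and $j$ exceeds $x$ with probability at most $2\Lambda_ne^{-x^2/(2n)}$. Hence $\mathbb EZ\le c_1V\sqrt{\log(2\Lambda_n)/n}$ for a universal $c_1$.

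By the bounded differences inequality, $Z\le\mathbb EZ+V\sqrt{\log(2/\delta)/(2n)}$ with probability at least $1-\delta/2$. Part (i) at level $\delta/2$ gives
$$\mathcal E(\hat s)\le3\inf_s\mathcal E(s)+4Z+\sigma\sqrt{8\log(4\Lambda_n/\delta)/n},$$
and the result follows. $\blacksquare$

### A.3 Proof of Theorem 4.3

Fix an integer $m\ge1/\gamma$. By Lemma C.3 there is a distribution $\nu$ on some interval $[-B,B]$ that has the same first $2m$ moments as its reflection, and for which
$$\kappa:=\mathbb E_\nu|\xi+1|-c\,\mathbb E_\nu|\xi-1|>0.$$
Put $a=n^{-\gamma/2}$ and $N=n^3$. Let $M$ be uniform on the $4N$ distinct points
$$x_{u,v,j}=(u+j/N,\ v+j/N),\qquad u,v\in\{-1,1\},\quad 1\le j\le N.$$
Given numbers $\xi_{u,j}\in[-B,B]$, define
$$\theta(x_{u,u,j})=\tfrac12+au,\qquad\theta(x_{u,-u,j})=\tfrac12+au\,\xi_{u,j}.$$
These values lie in $[0,1]$ for large $n$.

The function $\frac12+au$ is nondecreasing in $M_1$, which gives an upper bound on $\mathcal E(M_1)$. The points $x_{u,u,j}$ and $x_{u,-u,j}$ have the same first coordinate, which gives a matching lower bound for every function of $M_1$. The same argument applies to $M_2$, with the function $\frac12+av$. Thus
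$$\mathcal E(-M_1)\ge\mathcal E(M_1)=\frac a{4N}\sum_{u,j}|\xi_{u,j}-1|,\qquad \mathcal E(-M_2)\ge\mathcal E(M_2)=\frac a{4N}\sum_{u,j}|\xi_{u,j}+1| .$$

Under the prior $\mathbb P_+$, draw the $\xi_{u,j}$ independently from $\nu$. Under $\mathbb P_-$, draw them from its reflection. By the law of large numbers, with $\mathbb P_+$-probability tending to one,
$$\mathcal E(\pm M_2)-c\min_s\mathcal E(s)\ge a\kappa/4>n^{-\gamma}.$$
Under $\mathbb P_-$, the same holds for $\pm M_1$.

The sampled points are distinct except with probability at most $n^2/N$. Given distinct points, the labels are independent under both priors. By Lemma C.2, the total variation distance between the two laws of the data is at most
$$n^2/N+n(aB)^{2m+1}\le n^{-1}+B^{2m+1}n^{-\gamma/2}\to0 .$$
Hence $\mathbb P_+(\tilde s\in\{\pm M_2\})+\mathbb P_-(\tilde s\in\{\pm M_1\})\ge1-o(1)$. The event in the theorem therefore has probability at least $1/2-o(1)$ under one of the priors, and so also for some fixed $\theta$. $\blacksquare$

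### A.4 Proof of Theorem 4.4

**Part (i).** Put $L=\log(8d^2/\delta)$. For concept $i$, one of $\pm M_{\pi(i)}$ has in-sample misalignment zero. Apply Theorem 4.2(i) at level $\delta/(2d)$ to each concept. With probability at least $1-\delta/2$, every selected score has in-sample misalignment at most $\sigma\sqrt{8L/n}<\Delta/8$.

There are at most $2d^2$ pairs of a concept and a signed wrong variable. Apply Lemma C.1 to each at level $\delta/(4d^2)$. With probability at least $1-\delta/2$, all of them have in-sample misalignment at least $\Delta/4-VL/n\ge\Delta/8$. On the intersection of the two events, $\hat\pi=\pi$.

**Part (ii).** Take $\kappa\le1/2$ and $b\le V/2$ with $\kappa b=\Delta$. Let $U$ take the values $0,1,2,3$ with probabilities $\frac{1-\kappa}2,\frac\kappa2,\frac\kappa2,\frac{1-\kappa}2$. Let $U'$ be $U$ with the values $1$ and $2$ exchanged. Let $T$ map $0,1,2,3$ to $0,\ \frac V2-b,\ \frac V2+b,\ V$.

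Let $M$ consist of $\lfloor d/2\rfloor\ge d/3$ independent copies of $(U,U')$. The two concepts of each copy have means $(T(U),T(U'))$ or $(T(U'),T(U))$, according to an independent fair bit. If $d$ is odd, add an independent copy of $U$ whose concept has mean $T(U)$. All noise is independent $\mathcal N(0,\sigma^2)$.

We check Assumption 3.3 for $T(U)$; the case of $T(U')$ is symmetric. A nondecreasing function of $U'$ loses at least $\kappa b=\Delta$ on $\{U\in\{1,2\}\}$. A nonincreasing function of $U'$, or any function of an independent variable, loses at least $(1-\kappa)V/2\ge\Delta$ on $\{U\in\{0,3\}\}$.

For one sample of one copy, the Hellinger affinity between the two values of the bit is
$$1-\kappa+\kappa e^{-b^2/\sigma^2}\ge1-\kappa\min(1,b^2/\sigma^2).$$
Choose the better of $(\kappa,b)=(1/2,2\Delta)$ and $(\kappa,b)=(2\Delta/V,V/2)$. The affinity is then at least $1-h$, where $h=2\min(\Delta^2/\sigma^2,\Delta/V)\le1/2$.

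Le Cam's inequality $\int\min(p,q)\ge\frac12(\int\sqrt{pq})^2$ shows that the Bayes error for one bit is at least $\frac14(1-h)^{2n}\ge\frac14e^{-4nh}$. The copies are independent, so all bits are recovered with probability at most $\exp(-\frac d{12}e^{-4nh})$. If this is at least $1-\delta\ge e^{-2\delta}$, then $4nh\ge\log(d/(24\delta))$. Finally, $1/(4h)\ge\frac1{16}(\sigma^2/\Delta^2+V/\Delta)$. $\blacksquare$

### A.5 Proof of Proposition 4.5

We may assume that $|\rho|<1$, that $g$ is bounded (by clipping), and that $T$ is nondecreasing (by symmetry). Put $\tau=\sqrt{1-\rho^2}$ and $W=(Z-\rho Z')/\tau$. Then $W$ is standard normal and independent of $Z'$, so
$$\mathbb E|T(Z)-g(Z')|\ge\mathbb E[\operatorname{sign}(W)(T(Z)-g(Z'))]=\mathbb E[\operatorname{sign}(W)(T(Z)-T(0))].$$
Let $\psi=2\Phi-1$. Then $\mathbb E[\operatorname{sign}W\mid Z]=\psi(\tau Z/|\rho|)$, read as $\operatorname{sign}Z$ when $\rho=0$. Since $\psi$ is odd, increasing and concave on $[0,\infty)$, this has the sign of $Z$ and absolute value at least $\tau|\psi(Z)|$. Also $Z(T(Z)-T(0))\ge0$. The right-hand side is therefore at least
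$$\tau\,\mathbb E[\psi(Z)T(Z)]=\tau\,\mathbb E[\operatorname{sign}(Z-\tilde Z)\,T(Z)]=\tau\Gamma/2.\qquad\blacksquare$$

### A.6 Proof of Proposition 4.6

By Lemma 4.1, $\Theta_r$ is the part of $K_r$ on which $\langle w(r,r'),v\rangle\ge n\Delta$ for all $r'\ne r$. So it is a polyhedron. It contains all large multiples of $r$, and it is disjoint from $K_{r'}\supseteq\Theta_{r'}$.

The rest is the classical test between convex sets (see Goldenshluger et al., 2015). Distances between polyhedra are attained, and the Neyman–Pearson lemma for a closest pair gives the lower bound. For the upper bound, test $r$ against $r'$ using the hyperplane that bisects a shortest segment between $\Theta_r$ and $\Theta_{r'}$. By convexity, the two sets lie on opposite sides at distance at least $D/2$. Each test errs with probability at most $\Phi(-D/2\sigma)$. Return a ranking that wins all its tests, if there is one, and take a union bound. $\blacksquare$

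## B Proofs for Linearly Mixed Representations

### B.1 Proof of Theorem 5.1

Let $F(h,k)$ be the largest number of sign patterns in $\{-,0,+\}^h$ of $h$ linear forms on $\mathbb R^k$. Each pattern occupies a convex cell. A new nonzero form splits a cell into at most three parts, and does so only if the cell meets its kernel. Hence
$$F(h,k)\le F(h-1,k)+2F(h-1,k-1),\qquad F(0,k)=F(h,0)=1.$$
By induction, $F(h,k)\le(2h+1)^k$.

For a fixed support, the ranking induced by $\beta$ is determined by the signs of the $\binom n2$ forms $\beta^\top(M^{(a)}-M^{(b)})$. Therefore $\Lambda_n\le\binom dkn^{2k}$, and Theorem 4.2(ii) applies. $\blacksquare$

### B.2 Proof of Theorem 5.2

We may assume $\gamma\le1/6$. Let $h(z)=\mathbb E[y\mid z]$. It has sign $f(z)$, and $|h(z)|\ge h_0:=1-2\eta$. Put $J=\lceil4/\gamma\rceil$, and take $B$ and the distributions $\nu_h$ from Lemma C.4. They depend only on $\gamma$ and $\eta$. For an integer $N$ chosen below, set
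$$n=\lceil N^{3-\gamma}\rceil,\qquad a=\frac1{4BN},\qquad d=m+2 .$$
Append the constant coordinate $1$ to every $z$.

**The predictor.** To classify a fresh point $z$, proceed as follows.

1. Draw $j^*$ uniformly from $\{1,\dots,N\}$. Set $z_{j^*}=z$ and $\xi_{j^*}=0$.
2. For each $j\ne j^*$, take a training example $(z_j,y_j)$ and draw $\xi_j\sim\nu_{y_j}$.
3. Define $x_j^\pm=(j,\pm z_j)\in\mathbb R^d$ and $\theta(x_j^\pm)=(j-\frac12)/N\pm a\xi_j$.
4. Draw $n$ independent uniform points from these $2N$ points. Label them by $\theta$ plus independent $\mathcal N(0,1)$ noise, and run the algorithm.
5. Predict $+1$ if $\tilde s(x_{j^*}^+)>\tilde s(x_{j^*}^-)$, and $-1$ otherwise.

This takes time $\mathrm{poly}(m,N)$. The function $\theta$ need not follow a single-index model, because some $y_j$ are flipped. We therefore compare with an *ideal experiment*. It is the same, except that $\xi_j\sim\nu_{h(z_j)}$ independently for all $j$, including $j^*$.

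**The ideal experiment is well specified.** On the finite set $z_1,\dots,z_N$, we can perturb the threshold of $f$ and rescale. This gives $\omega$ with $\operatorname{sign}(\omega^\top z_j)=f(z_j)$ and $0<|\omega^\top z_j|<1/2$ for all $j$. Put $\beta=(1,\omega)$, so that $\beta^\top x_j^\pm=j\pm\omega^\top z_j$.

Since $a|\xi_j|\le1/(4N)$, both $\theta$ and $\beta^\top x$ order different pairs by $j$. Within a pair they agree as well, because $\xi_j$ has sign $f(z_j)$. Hence $\theta(x)=T(\beta^\top x)$ on the support, for a nondecreasing $T$ with values in $[0,1]$. The assumed guarantee applies conditionally on all $z_j$ and $\xi_j$.

Call $j$ *wrong* if the rule in step 5, applied to pair $j$, does not return $f(z_j)$. Since $|\xi_j|\ge1$, every nondecreasing function of $\tilde s$ has total absolute error at least $2a$ on a wrong pair. Each point has mass $1/(2N)$, so the fraction of wrong indices is at most $\mathcal E(\tilde s)/a$.

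In the ideal experiment the $(z_j,\xi_j)$ are i.i.d., and $j^*$ is independent of them and of $\tilde s$. The prediction therefore differs from $f(z)$ with probability at most
$$4BN\cdot Ad^An^{-1/3-\gamma}\le4ABd^AN^{-8\gamma/3+\gamma^2}\le4ABd^AN^{-2\gamma}.\tag{5}$$

**The two experiments are close.** Condition on $j^*$, on all $z_j$, and on the $n$ sampled points. These have the same law in both experiments. Let $n_j$ be the number of samples in pair $j$. Since $n\ge N^2$, a Chernoff bound gives $\max_jn_j\le2n/N$ except with probability $Ne^{-N/3}$. On this event, $aB\sqrt{n_j}\le N^{-\gamma/2}$ for all $j$.

The labels of different pairs are conditionally independent. Given $\xi_j$, the labels of pair $j$, minus $(j-\frac12)/N$, have law $\mathcal N(a\xi_jv_j,I)$ for a known $v_j\in\{\pm1\}^{n_j}$. Only the component along $v_j$ depends on $\xi_j$, and it has law $\mathcal N(a\sqrt{n_j}\,\xi_j,1)$.

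For $j\ne j^*$, the conditional law of $\xi_j$ in the real experiment is
$$\frac{1+h(z_j)}2\,\nu_1+\frac{1-h(z_j)}2\,\nu_{-1}.$$
By Lemma C.4, it has the same first $J$ moments as the ideal law $\nu_{h(z_j)}$. By Lemma C.2, pair $j$ contributes at most $N^{-\gamma(J+1)/2}\le N^{-2}$ to the total variation distance. The same lemma with no matched moments bounds the contribution of pair $j^*$ by $N^{-\gamma/2}$.

**Conclusion.** Together with (5), the real predictor differs from $f(z)$ with probability at most
$$4ABd^AN^{-2\gamma}+N^{-1}+N^{-\gamma/2}+Ne^{-N/3}.$$
For some $N=\mathrm{poly}(m,1/\varepsilon)$, this is at most $\varepsilon/100$.

The training examples and all random draws can be made before $z$ is seen. Fixing them gives a deterministic hypothesis that can be evaluated in polynomial time. By Markov's inequality, with probability at least $0.99$ it disagrees with $f$ on mass at most $\varepsilon$. Its error is then at most $\mathrm{OPT}+\varepsilon$. $\blacksquare$

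## C Probability Results

**Lemma C.1.** Let $0\le\theta\le V$ and fix a score $s$. With probability at least $1-\delta$,
$$\mathcal E_n(s)\ge\frac{\mathcal E(s)}4-\frac{V\log(2/\delta)}n .$$

*Proof.* Let $F$ be the distribution function of $Y=s(M)$, and put $W=F(Y-)+\zeta\,(F(Y)-F(Y-))$. Then $W$ is uniform on $[0,1]$ and lexicographically nondecreasing in $(Y,\zeta)$. Almost surely, its sample values induce the ranking $r_s$.

Put $x_t=\mathbb P(\theta\le t)$. The events $\{\theta\le t\}$ and $\{W\le x_t\}$ have equal probability, so
$$D_t:=\mathbb P(\theta>t,\ W\le x_t)=\mathbb P(\theta\le t,\ W>x_t).$$
Let $Q$ be the quantile function of $\theta(M)$. By (3) and (4),
$$\mathcal E(s)\le\mathbb E|\theta-Q(W)|=2\int_0^VD_t\,dt .$$

Count the samples in each of the two events that define $D_t$, and let $N_t$ be the smaller count. Take $v\in K_{r_s}$. For each $t$, either $v_\ell\le t$ whenever $W_\ell\le x_t$, or $v_\ell>t$ whenever $W_\ell>x_t$. In both cases, at least $N_t$ indices have exactly one of $\theta_\ell,v_\ell$ above $t$. Hence $n\mathcal E_n(s)\ge\int_0^VN_t\,dt$.

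Both counts are binomial with parameters $(n,D_t)$, so
$$\mathbb Ee^{-N_t}\le2\big(1-(1-e^{-1})D_t\big)^n\le2e^{-nD_t/2}.$$
Jensen's inequality in $t$ gives
$$\mathbb E\exp\Big(\frac1V\int_0^V(nD_t/2-N_t)\,dt\Big)\le2 .$$
The exponent is at least $n(\mathcal E(s)/4-\mathcal E_n(s))/V$, and Markov's inequality completes the proof. $\blacksquare$

**Lemma C.2.** Let $J\ge0$. If two distributions on $[-b,b]$ have the same first $J$ moments, then their convolutions with $\mathcal N(0,1)$ are at total variation distance at most $b^{J+1}$.

*Proof.* Let $\phi$ be the standard normal density. The Hermite polynomial of degree $l$ has second moment $l!$ under $\phi$, so $\|\phi^{(l)}\|_1\le\sqrt{l!}$. Taylor's formula with integral remainder gives
$$\Big\|\phi(\cdot-u)-\sum_{l=0}^J\frac{(-u)^l}{l!}\phi^{(l)}\Big\|_1\le\frac{|u|^{J+1}}{(J+1)!}\|\phi^{(J+1)}\|_1\le|u|^{J+1}.$$
The sum has the same average under both distributions. The two densities therefore differ by at most $2b^{J+1}$ in $L^1$. $\blacksquare$

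**Lemma C.3.** For every $m\ge1$ there are finitely supported distributions whose odd moments up to order $2m-1$ vanish, and for which $(\mathbb E|\xi-1|,\ \mathbb E|\xi+1|)$ is arbitrarily close to $(1,3)$.

*Proof.* For $R>1$ and $1\le j\le m$, put
$$b_j=\prod_{1\le l\le m,\ l\ne j}\frac{1-R^{2l}}{R^{2j}-R^{2l}} .$$
Lagrange interpolation at the nodes $R^2,\dots,R^{2m}$ gives $\sum_jb_jR^{2ji}=1$ for $0\le i<m$. As $R\to\infty$, the factors with $l>j$ tend to $1$ and those with $l<j$ tend to $0$. So $b_1\to1$, and $b_j\to0$ for $j\ge2$.

Consider the measure
$$\delta_1+\sum_{j=1}^m|b_j|R^{-j}\,\delta_{-\operatorname{sign}(b_j)R^j}.$$
For $0\le i<m$, its moment of order $2i+1$ is $1-\sum_jb_jR^{2ji}=0$. As $R\to\infty$, its mass tends to $1$, and the integrals of $|\xi-1|$ and $|\xi+1|$ tend to $1$ and $3$. Normalizing it proves the claim. $\blacksquare$

**Lemma C.4.** Let $J\ge1$ and $0<h_0\le1$. There are $B\ge1$ and finitely supported distributions $\nu_h$, for $h_0\le|h|\le1$, with two properties. First, $\nu_h$ is supported on $\operatorname{sign}(h)\cdot[1,B]$. Second, $\nu_h$ has the same first $J$ moments as $\frac{1+h}2\nu_1+\frac{1-h}2\nu_{-1}$.

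*Proof.* For $0\le l,i\le J$, put $H_{li}=R^{-(l-i)^2/2}$. Let $c_l(h)=1$ for even $l$ and $c_l(h)=h$ for odd $l$. As $R\to\infty$, the matrix $H$ tends to the identity. Fix $R>1$ so large that $b(h)=H^{-1}c(h)$ has positive entries for all $h\in[h_0,1]$. For these $h$, define
$$\nu_h=\sum_{i=0}^Jb_i(h)\,R^{-i^2/2}\,\delta_{R^i},$$
and let $\nu_{-h}$ be its reflection. Put $B=R^J$.

For $0\le l\le J$, the moment of order $l$ of $\nu_h$ is
$$\sum_ib_i(h)R^{il-i^2/2}=R^{l^2/2}\,(Hb(h))_l=R^{l^2/2}c_l(h).$$
By reflection, the value $R^{l^2/2}c_l(h)$ is also correct for negative $h$. The case $l=0$ shows that $\nu_h$ is a probability distribution. Each of these moments is an affine function of $h$, which gives the second property. $\blacksquare$
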